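# Safety and progress without a map: constant-competitive steering on narrow tracks with labeled walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the extra steering that a racing vehicle needs when it has neither a map nor a memory. The vehicle is a point that follows the bicycle model on a polygonal circuit. It steers in continuous time from an exact panoramic scan of unlimited range, which tells the left wall from the right wall. Suppose that a vehicle with a map and turning radius $\rho^*$ can lap the track, and that the track has width at most $M\le 0.4\rho^*$. We prove that an explicit reactive controller with turning radius $(\rho^*-M)/5$, suitably started, laps that track forever without touching a wall. The walls may be jagged and arbitrarily close together. The controller is given a lower bound on their distance, but its turning radius does not depend on that bound. The first part of the analysis proves safety and progress under a geometric condition on the track. The second part shows that the map-based lap implies this condition. We also prove that the factor $5$ cannot be lowered below $(1+\sqrt2)/2$ by any deterministic controller, even one with memory.

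## I. Introduction

A racing vehicle with a map can compute a smooth racing line before it moves. A reactive vehicle steers from its current scan alone, and so it must commit to each corner before seeing the exit. Reactive control is attractive because it can be deployed on tracks that nobody has mapped.

Karimi, Goyal and Duggirala [1] proved safety and progress for a reactive Voronoi planner with a pure-pursuit controller on five circuits. Each of their proofs is a reachable set computation on the map of one circuit, and the computation was inconclusive for turns of more than 90 degrees. Thus the controller needs no map, but its certificate does.

In this paper, we ask whether one reactive controller can be certified on every track that a less agile vehicle could lap with a map. The difficulty lies in tracks that are narrow compared with the turning radius. There the vehicle cannot circle or turn back. It also cannot rely on a center line, which may be far more curved than the racing line. A small opening can even hide the direction in which it has to be crossed.

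The main contribution is the following theorem. Its model is fixed in Section III. A track has *width at most $M$* if each of its points lies on a straight cross-section, from one wall to the other, of length at most $M$.

**Theorem 1.** *Consider a polygonal track with labeled walls and width at most $M$. Suppose that it has a lap of curvature at most $1/\rho^*$, where $M\le \frac25\rho^*$. Let $\rho\le(\rho^*-M)/5$. From every start in the sense of Definition 5, the reactive controller of Section IV with turning radius $\rho$ never touches a wall and completes laps at a positive rate. Such starts exist. The controller depends only on $\rho$ and on a lower bound for the distance between the walls.*

The curvature is therefore within a factor $25/3$ of the map-based curvature, and the factor tends to $5$ as $M/\rho^*\to0$. Theorem 11 shows that a factor of at least $1.207$ is unavoidable. The underlying safety result, Theorem 6, has no restriction on width or on the angle of a turn. It gives a sufficient turning radius for every polygonal track in which each point sees both walls.

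## II. Related work

Map-free racing controllers include follow-the-gap [2], local map planners [3] and clearance-maximizing planners [4]. These are evaluated experimentally. For example, Evans et al. [3] report a loss of about 3% in lap time against a map-based planner on three simulated tracks. Hunter and Enyioha [5] add a barrier function filter whose guarantee is local and instantaneous.

Global guarantees for vehicles of bounded curvature have relied on ample free space or on a reference path. The reactive law of Matveev, Hoy and Savkin [6] assumes a margin of more than three turning radii around the obstacle. Liniger and Van Gool [7] treat the road ahead as an adversary, but their vehicle knows its pose relative to a path of bounded curvature. In our problem that path is hidden. Our use of the inside point of a bend was suggested by Land and Lee [8], who found that human drivers watch it.

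Besides [1], two lines of work are closest to ours. Klein [9] introduced *streets*, polygons whose two boundary chains are mutually weakly visible, and showed that they can be searched with bounded detour. The optimal ratio is $\sqrt2$ [10]. We borrow the visibility assumption and the competitive viewpoint. Those results concern length, for a robot with memory that turns on the spot. Bereg and Kirkpatrick [11] found the width above which every constant-width corridor admits a path of unit curvature. Their result concerns existence in a known corridor. We know of no earlier bound on the curvature of a map-free controller in terms of the best lap of the same track.

## III. Preliminaries

### A. Problem definition

A *track* is the region between two disjoint simple closed polygons. It is driven counterclockwise, with the wall $L$ on the left and the wall $R$ on the right. A wall point is *visible* from $q$ if it is the first wall point on a ray from $q$. We assume throughout that **every point of the track sees both walls**. The cross-sections in Theorem 1 guarantee this.

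A *scan* gives the distance $d$, the bearing $\varphi$ and the label, $L$ or $R$, of each visible point. Bearings are measured counterclockwise from the heading. A controller is *reactive* if its output is a function of the current scan. *Safety* means never touching a wall. *Progress* means that the number of completed laps grows at least linearly with time. A *lap* is a closed curve of bounded curvature that goes once around the track without touching the walls.

### B. Bicycle model

The vehicle and its sensor are at the point $q$, with heading $\theta$. Measuring time by distance traveled, we have
$$\dot q=(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |u|\le 1/\rho .$$
Here $u$ is the tangent of the steering angle divided by the wheelbase, and $\rho$ is the turning radius.

Our feedback is discontinuous. A *solution* is an absolutely continuous trajectory for which $u$ lies, almost everywhere, in the convex hull of the limiting values of the feedback at the current state. Solutions exist and extend until they reach a wall [12]. If the feedback is constant near a state, then $u$ takes that value there. The results hold for all solutions, including sliding and chattering ones.

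### C. Shortest paths

We unroll the closed track into its universal cover $X$. This is an infinite polygonal strip with a front end and a rear end. We use the following standard facts [13, 14].

Shortest paths in $X$ are unique, depend continuously on their endpoints, and turn only at wall vertices. The distance to a point, or to a shortest path, is convex along segments. A simple arc from $L$ to $R$ separates the two ends, and the front end lies on its left.

Let $G$ be the shortest closed curve around the track, unrolled into $X$. From each point $q$ there is a unique shortest path $\Gamma(q)$ toward the front end, and it eventually follows $G$. Let $\sigma(q)$ be its initial direction. The ray from $q$ in that direction is the *sight line*. The first wall point on $\Gamma(q)$ is the *apex* $a$, and $x=|qa|$. For $q'$ near $q$, the path $\Gamma(q')$ goes straight to a vertex on the initial straight part of $\Gamma(q)$ and then follows $\Gamma(q)$.

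The *progress function* $\tau(q)$ is minus the distance to a far point of $G$, normalized by a constant. It is concave along segments, and its gradient is the unit vector of direction $\sigma$. It grows by the same amount on each lap. Write $\alpha=\sigma-\theta$ for the bearing of the sight line. Almost everywhere along a trajectory,
$$\dot\tau=\cos\alpha,\qquad \dot x=-\cos\alpha,\qquad \dot\sigma=\frac{\sin\alpha}{x},\qquad \dot\alpha=\frac{\sin\alpha}{x}-u. \tag{1}$$

Definitions and statements given for an apex on $L$ apply to an apex on $R$ by reflection. Reflection exchanges the walls and changes the signs of $u$ and of all angles.

## IV. Planning and Control

### A. The planner

The planner returns the apex as its waypoint. The apex is defined by the whole track, but one scan determines it.

**Lemma 2.**

1. *Read counterclockwise, a scan changes from $R$ to $L$ in exactly one direction, namely $\sigma$. The sight line reaches both walls within $X$. An apex on $L$ touches it from the left.*
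2. *Suppose that a segment $qz\subset X$ meets $R$ only at $z$, and that $L$ touches it from the left. Then it lies on the sight line, and the apex is on $L$.*
3. *On a time interval with $0<\alpha<\pi$, the apex changes only at isolated times. The times with apex on $L$ form an initial part of the interval. On that part, $x$ is left-continuous and jumps only upward.*

*Proof.* Visible points occur in the same cyclic order as on the boundary of $X$. Hence there is exactly one change from $R$ to $L$. The limits of the visible points from its two sides lie on one ray and on different walls. The segment between them separates $q$ from the front end, so $\Gamma(q)$ begins along this ray. This proves part 1. In part 2, the segment from the contact with $L$ to $z$ separates $q$ from the front end in the same way.

For part 3, the apex can change only when the sight line contains two vertices. There are finitely many such lines. Since $\sin\alpha>0$, the vehicle crosses its sight line transversally from left to right. An apex on $L$ is also the apex of nearby points to the left of that line, so it was the apex just before. Likewise, an apex on $R$ remains the apex just after. Thus the apex never passes from $R$ to $L$. When it leaves a vertex of $L$, it moves to a farther vertex on the same line. ∎

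### B. The controller

Choose the unit of length so that $\rho=1/5$. Let $w\in(0,1]$ be a lower bound on the distance between the walls. Set
$$\varepsilon=\frac{w}{100},\qquad k=\frac75,\qquad g(x)=\arctan\frac{5(x+\varepsilon)}4,\qquad
h(d)=\begin{cases}-\varepsilon,& d\le\varepsilon,\\ kd,& d>\varepsilon.\end{cases}$$
Note that $g>\varepsilon$ and $0<g'\le 5/4$. When the apex is on $L$, the controller checks two triggers:

- **(T1)** $\alpha\ge g(x)$.
- **(T2)** Some visible point of $R$ satisfies $h(d)\le\varphi\le\alpha$.

It applies $u=+5$ if either trigger holds and $u=-5$ otherwise. When the apex is on $R$, it applies the reflected rule.

By default, then, the vehicle steers *away* from the coming bend. Pure pursuit of a point requires curvature $2\sin\varphi/d$. At small angles, the vehicle therefore turns in once pursuit of the apex, or of the opposite wall, needs about half of its steering range. Swinging wide rotates the sight line quickly, which exposes the hidden part of the track in time.

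## V. Rigorous Analysis of Safety and Progress

We first state a condition on the track and define a quantity that measures the turning hidden from the vehicle. We then show that the closed loop keeps this quantity small.

### A. Tame tracks

**Definition 3.** A *string* is a shortest path in $X$ from a wall point to a point farther ahead on the same wall, such that its interior meets the other wall and only the other wall. Let $\beta$ be its total turning angle. Let $\lambda_0$ be the length of its *first leg*, which ends at the first contact with the other wall. Let $\lambda_1$ be the length of its *last leg*, which begins at the last contact, and let $\ell$ be the length in between. A track is *$\kappa$-tame* if every string satisfies
$$\beta\le\kappa\left(\frac{\lambda_0}2+\ell\right)+\min\left(\frac{\kappa\lambda_1}2,\frac43\right). \tag{2}$$

Every polygonal track is $\kappa$-tame for all large $\kappa$, because $\lambda_0\ge w$ and $\beta=O(1+\ell)$. The next two definitions use the unit of length of Section IV-B.

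**Definition 4.** Let the apex of $q$ be on $L$. A *view* from $q$ is a shortest path that passes through the apex, turns only left, and ends at its first contact with $R$. Let $\beta$ be its total turning angle. Its *reach* $D$ is its length up to the last contact with $L$, plus $\min(\lambda/2,4/3)$, where $\lambda$ is the length of the remaining leg. The *excess* at $q$ is
$$E(q)=\sup_{\text{views}}(\beta-D).$$

Every view has $D\ge x+w/2$. The sight line itself gives a view with $\beta=0$. We denote its reach by $D_0$, so that $E\ge-D_0$. The controller does not compute $E$.

**Definition 5.** A *start* is a state with $\alpha=0$ and $E\le0$ whose *start line*, the line through $q$ perpendicular to the heading, first meets $L$ on the left and $R$ on the right.

The Appendix shows that starts exist under the hypothesis of the next theorem. It also gives a sufficient condition that can be checked from one scan.

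**Theorem 6.** *Let a track be $\kappa$-tame, with every point seeing both walls. Use the controller with turning radius $1/(5\kappa)$. Then every solution from a start exists for all time and never touches a wall. Moreover, $\dot\tau$ is bounded below by a positive constant that depends only on the track and the controller.*

For the rest of this section, $\kappa=1$. The proof uses three lemmas.

### B. Properties of the excess

**Lemma 7.** *Let the apex $a$ of $q$ be on $L$.*

1. *While $0<\alpha<\pi$ and the apex stays on $L$, the quantity $E+\sigma-\tau$ is nonincreasing.*
2. *As $q'\to q$, we have $\limsup E(q')\le\max(E(q),-x)$ over points with apex on $L$, and $\limsup E(q')\le-D_0(q)$ over points with apex on $R$. If $E(q)>-x$, then near $q$ the apex is on $L$ and $E+\sigma-\tau$ is constant.*
3. *Let $z\in R$, with $qz\subset X$ at a clockwise angle in $(0,\pi)$ from the sight line. Then*
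$$E(q)\le\max_{y\in qz}\left(\angle qay+\tfrac12|ya|\right)-x .$$

*Proof.* 1. For a view with a fixed endpoint, $\beta+\sigma$ is the direction of the last leg, and $D+\tau$ is constant. Hence $\beta-D+\sigma-\tau$ is constant. The sight line rotates counterclockwise, so the endpoint of a later view was also the endpoint of a view earlier. The supremum is therefore taken over a shrinking set.

2. Consider nearby points with apex on $L$. Their views with $\beta\le w/4$ have $\beta-D\le-x-w/4+o(1)$. Each of their other views shares its last leg with a view from $q$, and so has the same value of $\beta-D+\sigma-\tau$. This gives the first bound.

Suppose that points $q'$ with apex on $R$ accumulate at $q$. Then $\Gamma(q)$ runs straight to a first contact $r\in R$, which is their apex. Let $l$ be its last contact with $L$ before $r$. Take a view from $q'$. Either its turn is $o(1)$, or replacing $q'r$ by $lr$ makes it a string and changes its turn by $o(1)$. In both cases, using (2) in the second,
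$$\beta-D\le\tfrac12|lr|-|qr|+o(1)\le-D_0(q)+o(1).$$
This gives the second bound. In this situation the only view from $q$ is the straight one, so $E(q)=-D_0<-x$.

Consequently, if $E(q)>-x$, all nearby points have their apex on $L$. Views of small turn do not affect the supremum there, and the other views correspond in both directions. This gives the last assertion.

3. Take a view with endpoint $b$. The path from $z$ to $q$ and then along the view to $b$ has $L$ on its left, so the only wall on its right is $R$. Slide $y$ from $q$ toward $z$. The shortest path from $y$ to $b$ goes straight to a contact $a'$ of the view and then follows the view. Stop when it first becomes straight or meets $R$ before $b$. This happens at the latest when $y=z$.

The apex lies on or to the left of the line $ya'$, so the path has lost at most $\angle qay$ of its turn. If the path is straight, then $\beta\le\angle qay$, and the claim follows from $D\ge x$. Otherwise, the part after its last contact with $R$ before $b$ is a string. The first leg of this string is no longer than $|ya|$ plus the length of the view from $a$ to $a'$. Now (2) gives $\beta-\angle qay\le\frac12|ya|+D-x$. ∎

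The next lemma says that (T2) can interrupt the outward swing only when little turning is hidden.

**Lemma 8.** *Let the apex be on $L$ and $\alpha\le g(x)$. Suppose that some $z\in R$ with $qz\subset X$ satisfies $h(d)\le\varphi\le\alpha$. Then $E<\min(\alpha/5,\alpha/k)$.*

Such a point $z$ exists at every limit of states that satisfy (T2). Hence, if $\alpha\le g(x)$ and the conclusion fails, (T2) fails on a whole neighborhood.

*Proof.* Put $\psi=\alpha-\varphi$. If $\psi=0$, then $z$ lies beyond the apex, so $d\ge x+w$ and $h(d)>g(x)$. This is impossible. Hence $0<\psi<\pi$, and Lemma 7(3) applies. Note that $x+d\ge w=100\varepsilon$.

If $d\le\varepsilon$, then $x\ge99\varepsilon$ and $\psi\le g(x)+\varepsilon\le1.3x$. For $y\in qz$ we get $\tan\angle qay\le\varepsilon\psi/(x-\varepsilon)\le2\varepsilon$. Thus $E\le2\varepsilon+(\varepsilon-x)/2\le-47\varepsilon$. This suffices because $\alpha\ge-\varepsilon$.

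If $d>\varepsilon$, then $kd\le\alpha\le\frac54(x+\varepsilon)$. So $d\le x+\varepsilon$, which gives $x\ge49\varepsilon$ and
$$\alpha\le\tan\alpha\le1.28x .$$
Let $y\in qz$ be at distance $sx$ from $q$. Then $\psi\le\alpha-ksx\le\alpha(1-1.09s)$. In particular $s<1$, and
$$\tan\angle qay\le\frac{s\psi}{1-s}\le\alpha\,\frac{s(1-1.09s)}{1-s}\le\frac47\alpha .$$
The last step holds because $1.09s^2-\frac{11}7s+\frac47$ has negative discriminant. Also
$$sx\le\frac{\alpha}{k}\le\frac{2\sin\alpha}{1.28}\le2x\cos\alpha\le2x\cos\psi,$$
so $|ya|\le x$. Therefore $E\le\frac47\alpha-\frac x2\le\left(\frac47-\frac1{2.56}\right)\alpha<\frac\alpha5$. ∎

### C. Invariants of the closed loop

Let $\bar\alpha=\max(1.56,\,g(\Delta))<\pi/2$, where $\Delta$ is the diameter of the track.

**Lemma 9.** *Suppose that a solution has $\alpha=0$ and $E\le0$ at time $t_0$, and $\alpha>0$ on $(t_0,t_1)$. Then on $(t_0,t_1)$ we have $\alpha\le\bar\alpha$ and $E\le\alpha/5$, and*
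$$\varphi\le kd\quad\text{for all }z\in R\text{ with }qz\subset X\text{ and }0\le\varphi\le\alpha. \tag{3}$$

*Proof.* By continuity it suffices to argue while $\alpha<\pi$. By Lemma 2(3), the interval has a first phase with apex on $L$ and a second phase with apex on $R$. Either may be empty. When differentiating, we ignore the isolated times at which the sight line contains two vertices. Write $e=\sin\alpha/x$.

*Step 1: the excess in the first phase.* We claim that
$$F:=E+\alpha-\tfrac65\min(\alpha,g(x))\le0. \tag{4}$$
Write $F=(E+\sigma-\tau)+P$, where $P=\tau-\theta-\frac65\min(\alpha,g(x))$. The first term is nonincreasing, and $P$ jumps only downward. By Lemma 7(2), $\limsup F\le0$ as $t\downarrow t_0$. So it is enough to show that $\dot P\le0$ almost everywhere on $\{F>0\}$. We use (1) in three cases.

- If $\alpha<g(x)$, then $E>\alpha/5$. Lemma 8 gives $u=-5$, and $\dot P=\cos\alpha+5-\frac65(e+5)\le0$.
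- If $\alpha>g(x)$, then $u=5$, and $\dot P=\cos\alpha-5+\frac65g'\cos\alpha<0$.
- Almost everywhere on $\{\alpha=g(x)\}$, we have $\dot\alpha=-g'\cos\alpha$ and $e\ge\frac54\cos\alpha$. Hence $\dot P=\cos\alpha-e+\frac15g'\cos\alpha\le0$.

This proves (4), which implies $E\le\alpha/5$.

*Step 2: the bearing in the first phase.* We claim that
$$\alpha\le kD_0\quad\text{and}\quad\alpha\le\bar\alpha. \tag{5}$$
Both are clear if $\alpha\le g(x)$. Otherwise, let $t_2$ be the last earlier time with $\alpha\le g(x)$. The function $\alpha-g(x)$ is left-continuous and jumps only downward, so it is continuous and zero at $t_2$. After $t_2$ we have $u=5$, and its derivative is at most $e-15/4$. Hence $e\ge15/4$ at $t_2$. Together with $\alpha\le\frac54(x+\varepsilon)$, this gives $x\le\varepsilon/2$ and $\alpha\le15\varepsilon/8$ at $t_2$.

By (4), $E+\alpha\le9\varepsilon/4$ at $t_2$. The sum $E+\alpha=(E+\sigma-\tau)+(\tau-\theta)$ decreases while $u=5$. Since $E\ge-D_0$ and $D_0\ge50\varepsilon$, we obtain
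$$\alpha\le D_0+9\varepsilon/4\le kD_0 .$$
Moreover, $\dot\alpha>0$ requires $e>5$, hence $x<1/5$. At almost every such time $D_0\le x+4/3$, so $\alpha\le\frac15+\frac43+\frac9{400}<1.56$. This proves (5).

*Step 3: inequality (3) in both phases.* The maximum of $\varphi/d$ over the points in (3) is upper semicontinuous in time and tends to $0$ at $t_0$. If (3) fails, then for some $c\in(k,5/2)$ there is a first time $t$ at which one of these points $z$ has $\varphi/d\ge c$. Take $z$ to be the nearest point of $R$ on its ray.

If $L$ touches $qz$ from the left, Lemma 2(2) and (5) give $\varphi=\alpha\le kD_0\le kd$, a contradiction. Otherwise $z$ was visible just before $t$, when the vehicle was to the left of the line $qz$. Its bearing was then at most $\alpha$. This follows by continuity if $\varphi<\alpha$ at $t$. If $\varphi=\alpha$, then $z$ is the apex, and it lies on or to the right of all nearby sight lines. By the choice of $t$, we must have $\varphi/d=c$ at $t$.

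Just before $t$ we have $u=5$. With the apex on $L$, this follows from (T2). With the apex on $R$, a reflected trigger would require $\alpha\le\varepsilon$ and a point of $L$ within $\varepsilon$. Then $d<\varepsilon$ as well, although the walls are at least $w$ apart. Therefore
$$\frac{\mathrm d}{\mathrm dt}\,\frac\varphi d=\frac1d\left(\frac{\sin\varphi}d-5+\frac\varphi d\cos\varphi\right)\le\frac1d\left(\frac{2\varphi}d-5\right)<0$$
just before $t$. This contradicts the choice of $t$.

*Step 4: the second phase.* The apex is now on $R$. Applying (3) to it gives $\alpha\le kx$, and so $e\le k$. If $\alpha>\varepsilon$, no reflected trigger holds, and $\dot\alpha\le k-5$. Hence $\alpha\le\bar\alpha$ persists.

We claim that $H:=E+\alpha/k\le0$. Where $H>0$, we have $E>-x$. The reflected Lemma 7(2) then gives $\dot E=e+\cos\alpha$, and the reflected Lemma 8 gives $u=5$. So
$$\dot H\le k+1+\frac{k-5}k<0 .$$
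By Lemma 7(2) and $-x\le-\alpha/k$, the function $H$ cannot jump from a nonpositive value to a positive one. It remains to check that $\limsup H\le0$ at the beginning $s$ of the phase.

- If $s=t_0$, this follows from $E(t_0)\le0$ and Lemma 7(2).
- If $s>t_0$ and the apex at $s$ is on $L$, Lemma 7(2) and (5) give $\limsup E\le-D_0\le-\alpha/k$.
- If $s>t_0$ and the apex at $s$ is on $R$, points with apex on $L$ accumulate at $q(s)$. The reflected Lemma 7(2) gives $E(s)\le-x\le-\alpha/k$.

This proves the claim, and in particular $E\le\alpha/5$. ∎

*Proof of Theorem 6.* Consider a maximal solution in the interior of the track.

*The invariants hold at all times.* Let $Z$ be the set of times with $\alpha=0$ and $E\ge0$. It is closed by Lemma 7(2). By Lemmas 7(2) and 8, the feedback is constant near the state at any time in $Z$. By (1), that time is an isolated zero of $\alpha$. Hence $Z$ is locally finite.

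If some zero of $\alpha$ has $E>0$, there is therefore a first one, $t_1>0$. The preceding zero has $E\le0$, so Lemma 9 or its reflection gives $E\le|\alpha|/5$ between the two. But $E$ is continuous at $t_1$ by Lemma 7(2), a contradiction. Thus $E\le0$ at every zero of $\alpha$, and Lemma 9 applies to every maximal interval on which $\alpha\neq0$. In particular,
$$\dot\tau=\cos\alpha\ge\cos\bar\alpha>0 .$$

*No wall is reached.* Suppose that $q(t)\to b$ as $t\uparrow T<\infty$, where $b$ is on a wall. By symmetry let $b\in R$. For $t$ near $T$, the point $b$ is visible, and its distance $d$ and bearing $\varphi$ tend to $0$. We claim that $\varphi\le\alpha$.

Let $A$ be the arc that follows the start line from $L$ to $q(0)$ and then follows the trajectory to $b$. By concavity, $\tau\le\tau(q(0))$ on the start line. Since $\tau$ increases along the trajectory, $A$ is simple, and the front end lies on its left. The function $\tau$ grows at unit rate along $\Gamma(q(t))$. So this path can meet $A$ only within its initial length $T-t$, and only on the part of $A$ after time $t$.

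Suppose that $\varphi>\alpha$ at a time $t$ close to $T$. Then $\Gamma(q(t))$ is straight in a fixed small disk about $b$, and it passes to the right of $b$, because $|\alpha|\le\bar\alpha<\pi/2$. The remaining trajectory is a graph over the current heading and ends at $b$. So $\Gamma(q(t))$ leaves $A$ for the last time on the right side. It then cannot reach the front end. This proves the claim.

Near $T$ we thus have $d<\varepsilon$ and $-\varepsilon<\varphi\le\alpha$. The same holds at nearby states, because $\varphi=\alpha$ only when $b$ is the apex. With the apex on $L$, trigger (T2) holds. With the apex on $R$, both reflected triggers fail, since $-\alpha<\varepsilon$ and $L$ is at distance at least $w-\varepsilon$. In either case $u=5$. The vehicle therefore approaches $b$ on a circle of curvature $5$, so $\sin\varphi=5d/2$. Then $\alpha\ge\varphi>kd$, contradicting (3). ∎

## VI. Evaluation Against Map-Based Driving

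### A. A smooth lap makes the track tame

**Theorem 10.** *Suppose that a track has a lap $\gamma$ of curvature at most $1/\rho^*$ that stays within distance $W\le\frac25\rho^*$ of $G$, measured inside the track. Then the track is $1/(\rho^*-W)$-tame.*

*Proof.* Rescale so that $\rho^*=1$. Let $S$ be a string, with its ends on $R$ by symmetry. Each of its two legs separates the ends of $X$. Restrict $\gamma$ to the arc from its last visit to the first leg until its next visit to the last leg. Parametrize this arc by length $s$, with heading $\theta$.

Let $n$ be the distance from $\gamma(s)$ to $S$, counted positive on the right of $S$. The curve $G$ meets both legs and, by uniqueness of shortest paths, follows $S$ between them. A path from $\gamma(s)$ to $G$ therefore meets $S$. Hence $|n|\le W$.

Let $\nu$ be the direction of the gradient of the signed distance, rotated counterclockwise by $\pi/2$. Put $\chi=\nu-\theta$, so that $n'=\sin\chi$. Convexity of the distance and the curvature bound give $f''\ge-|\cos\chi|$ for $f=|n|$. It follows that $f-|\cos\chi|$ does not decrease in the direction in which $f$ increases. Follow that direction until $f'=0$, which must happen because $f$ vanishes at both ends. There $f-|\cos\chi|\le W-1$. Thus, along the whole arc,
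$$|\cos\chi|\ge1-W+|n|>0. \tag{6}$$

In particular, $\cos\chi$ has constant sign. It follows that each $\gamma(s)$ is joined to its nearest point on $S$ by a straight normal, where we include the fan of normals at each corner of $S$. Otherwise $\gamma(s)$ would be cut off from $S$ by a chord lying on such a normal. The arc would cross that chord in both directions, giving both signs of $\cos\chi$.

The nearest point travels from the first leg to the last, so the sign is positive. Let $l$ be its position along $S$. Then $\cos\chi\,ds=dl+n\,d\nu$, with $dl\ge0$ and $d\nu\ge0$. From $d\theta\le ds$ and (6),
$$d(\sin\chi)\ge(\cos\chi-n)\,d\nu-dl\ge(1-W)\,d\nu-dl. \tag{7}$$
Let $\chi_0$ be the value of $\chi$ when the nearest point leaves the first leg, and $\chi_1$ its value when that point enters the last leg. Integrating (7) gives
$$(1-W)\beta\le\ell+\sin\chi_1-\sin\chi_0 .$$

On the last leg, $n$ goes from a nonnegative value to $0$ over a length $l_1\le\lambda_1$. Hence $\int\tan\chi\,dl\le0$ there. By (7), after a length $l$ on that leg we have $\sin\chi\ge\sin\chi_1-l$. If $\sin\chi_1>l_1/2$, the integral would be positive, because $\tan\circ\arcsin$ is odd and increasing. So $\sin\chi_1\le\lambda_1/2$. In the same way, $\sin\chi_0\ge-\lambda_0/2$. Finally, (6) and $1-W\ge3/5$ give
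$$\frac{\sin\chi_1}{1-W}\le\frac{\sqrt{1-(1-W)^2}}{1-W}\le\frac43 .$$
These bounds give (2) with $\kappa=1/(1-W)$. ∎

*Proof of Theorem 1.* The curve $G$ meets every cross-section, so every lap stays within $M$ of $G$. By Theorem 10, the track is $\kappa$-tame for $\kappa=1/(5\rho)\ge1/(\rho^*-M)$. Apply Theorem 6 and the Appendix. ∎

### B. A lower bound

**Theorem 11.** *Let $C<(1+\sqrt2)/2$ and $M>0$. There is a finite family of tracks of width at most $M$, with a common start, each having a lap of curvature at most $1$, with the following property. Every deterministic scan-based controller of curvature at most $C$ fails to lap one of them safely. This holds even if the controller has unlimited memory and knows the family and its own pose.*

*Proof.* Put $c=\sqrt2-1$, and fix $C'>C$ with $cC'<1/2$. Use coordinates $(\xi,y)$ for the physical point $(\eta\xi,\eta^2y)$, with $\eta$ small. Take a polygonal band of width $O(\eta^2)$ around a large oval, with a long straight part $|y|\le2$. A safe trajectory in this part has heading $O(\eta)$. For small $\eta$, it is a graph with $|y''|\le C'$.

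We choose a small $d_0>0$, then a large integer $N$, then a small $r>0$. For $s\in\{\frac1{2N},\frac2{2N},\dots,\frac12\}$, the track $T_s$ has three very thin barriers across the straight part, at $\xi=-1$, $0$ and $r$. Each barrier has a hole of height $r^2$ centered on the parabola $y=s\xi(\xi+1)$. The parts above the holes belong to $L$, and those below belong to $R$. The parabola extends to a lap of curvature at most $1$, and only the third hole depends on $s$. The start is on the straight part, far before the barriers.

Suppose that a controller succeeds on every $T_s$. Passing the last two holes forces
$$y(0)=O(r^2),\qquad y'(0)=s+O(r). \tag{8}$$
For $-1\le\xi\le-d_0$, put $d=-\xi$. Let $p=y/\xi$ be the slope of the line from the vehicle to the middle hole. Taylor's formula gives
$$d\,p'=\int_0^d y''(-t)\,\frac td\,dt-\frac{y(0)}d,\qquad
y'(0)-p=\int_0^d y''(-t)\left(1-\frac td\right)dt+\frac{y(0)}d. \tag{9}$$
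Since $\int_0^1|v-c(1-v)|\,dv=c$, we obtain
$$p'\le cC'+c\,\frac{y'(0)-p}d+O(r^2/d_0^2). \tag{10}$$

Follow the run on $T_{1/2}$, and let $\hat p$ be the running maximum of $p$. Initially $\hat p=O(r^2)$. As long as $\hat p\le\frac12-\frac1N$, some index $s$ lies in $[\hat p+\frac1{4N},\,\hat p+\frac3{4N}]$. So far, every ray from the vehicle through the middle hole has struck the last barrier below its hole, both in $T_s$ and in $T_{1/2}$. The two runs therefore agree up to this point.

Whenever $p=\hat p$, apply (8) and (10) to the run on $T_s$. This gives $\hat p'\le cC'+1/(Nd_0)$ almost everywhere. For large $N$, it follows that
$$\hat p\le cC'+\frac1{Nd_0}+O(r^2)<\frac12-\frac1N$$
all the way to $\xi=-d_0$. At that point, however, (8) and (9) on $T_{1/2}$ give $p\ge\frac12-\frac12C'd_0-O(r)$. Since $cC'<1/2$, these two bounds are incompatible for our choice of $d_0$, $N$ and $r$. ∎

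## VII. Conclusion and Future Work

We have proved safety and progress for one reactive controller on all tame polygonal tracks with labeled walls in which every point sees both walls. No computation on the individual track is needed once a bound on its width and on the curvature of some lap is known. As the width becomes small relative to the turning radius, the worst-case curvature ratio for deterministic driving without a map lies between $(1+\sqrt2)/2$ and $5$. Its exact value remains open.

The results concern curvature and do not bound the ratio of lap times. They also assume a point vehicle, exact scans of unlimited range, and instantaneous steering. Noise, sampling, steering rate limits and unlabeled walls are natural next questions.

## Appendix: Starting states

Let the track be $1$-tame.

*A test from one scan.* Suppose that $\alpha=0$ and that the start line meets the walls as in Definition 5. Let $d$ be the distance along it to the wall opposite the apex. If $d\le\frac14x\min(1,x)$, then Lemma 7(3) gives
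$$E\le\frac dx+\frac12\sqrt{x^2+d^2}-x<0 .$$
So the beginning of a long enough straight is a start.

*Existence.* Suppose first that $G$ touches $R$. It also touches $L$, so it contains a segment from $R$ forward to $L$ whose interior avoids the walls. Place the vehicle at the midpoint, heading along $G$. Every view extends backward to a string with $\lambda_0=2x$, and (2) gives $E\le0$. The start line meets the correct walls because $G$ separates them.

Otherwise, $G$ bounds the convex hull of $L$. Strings that follow $G$ for arbitrarily many laps show, by (2), that one lap of $G$ has length at least $2\pi$. Hence $\sigma-\tau$ does not increase from one lap to the next. So there is a corner $v$ such that $\sigma-\tau$ at later points of $G$ never exceeds its value just after $v$. At a small distance $\delta$ after $v$, every view has $\beta-D\le\delta-w/2$. Moving that point slightly to the right of $G$ and heading along the sight line gives a start.
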